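# Tracking the Fastest Parallel Path with Selfish Users: Order-Optimal Obedient Routing under User-Generated Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

A navigation platform learns about a road from the users it sends there, and users follow its advice only when this serves them. We ask how closely such a platform can track the path that is truly fastest at each moment. We consider $N+1$ parallel paths with a common prior. Users see only their recommendation and hold a geometric belief, with the discount factor $\rho$ as parameter, about their place in the arrival order.

Suppose that hidden congestion starts at zero, rises only when a user enters the path and then by at most $\Delta$, and that travel times are at least $\Delta$ and are reported. Draining may be nonlinear, non-Markov and correlated across paths. We construct a payment-free, exactly obedient mechanism whose average latency $C$ satisfies
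$$\sqrt C\le\sqrt{C_{\min}}+\sqrt{12(N+1)\Delta},$$
where $C_{\min}$ is the average latency of the truly fastest path under the mechanism's traffic. No policy, obedient or not, achieves a better worst-case order. The bound extends, with a different constant, to stable Markov amplification of congestion.

When draining is linear, the best achievable price of anarchy (PoA) is $\Theta(N)$ uniformly in $\rho$, while myopic routing has unbounded PoA on two paths. Some restriction on the dynamics is necessary: in the unrestricted model of Li and Duan, every information mechanism has PoA at least $1/(1-\rho)$ for these users.

## 1 Introduction

Selfish routing is usually analyzed with known latencies (Roughgarden and Tardos 2002), or with a mediator who knows them and chooses what to reveal (Vasserman, Feldman and Hassidim 2015). A crowdsourcing platform observes a path only by sending a user along it, and that user also congests the path.

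Li and Duan (2023) introduced a model with both effects. They showed that myopic routing has PoA at least $1/(1-\rho)$, and proposed selective information disclosure with a stated PoA of at most $1/(1-\rho/2)$. Later papers consider simultaneous arrivals, chains of parallel networks and queues (Li and Duan 2024, 2025; Li, Duan and Shroff 2026). These works analyze particular stochastic models and do not compare the platform with one that sees the true latencies.

In incentivized exploration, rewards are typically static and unaffected by earlier users (Kremer, Mansour and Perry 2014; Mansour, Slivkins and Syrgkanis 2015). Kremer et al. also noted that uncertainty about arrival order relaxes incentives. Li, Courcoubetis and Duan (2019) used hidden history for one safe path and one Markov path without congestion. The closest general result is by Ramalingam, Bastani and Roth (2026). They obtain approximate incentive compatibility from regret bounds without knowing the prior, assuming slowly moving rewards and a positive chance that each action is best. Competing with the best action of every slot has been studied without incentives (Slivkins and Upfal 2008; Besbes, Gur and Zeevi 2014).

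Our question is whether a platform restricted to exactly obedient recommendations can follow the fastest path as well as one that can give orders. The difficulty is that incentives may let the platform visit a path only very rarely. However, when users create the congestion, a rarely visited path also accumulates little to be uncertain about. We show that these two effects cancel. Our contributions are as follows.

- *A general guarantee.* Section 2 defines the surprise rate of a path, which measures the platform's prediction error per trip. For any dynamics with finite total surprise rate $\Gamma$, Section 5 gives an obedient mechanism with $\sqrt C\le\sqrt{C_{\min}}+\sqrt{8\Gamma}$. No independence, mixing or explorability assumption is used. For user-generated congestion that only drains, $\Gamma$ is at most $\frac32$ times the sum of the per-trip increments.
- *Limits on all policies.* Section 4 shows that this order is optimal even without incentives. It also shows that no information mechanism beats $1/(1-\rho)$ over the full parameter range of Li and Duan (2023), for the Bayesian users of Section 3.
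- *Tight PoA for linear draining.* With equal increments and an empty start, the best PoA is $\Theta(N)$. Under heavy congestion our mechanism is asymptotically within a factor 4 of a clairvoyant planner, and 4 is optimal.

The proof uses several classical tools. Multipliers of obedience constraints are read as a Markov chain, as in Hart and Schmeidler (1989) and Blum and Mansour (2007). Exploration weights come from a design argument in the style of Kiefer and Wolfowitz (1960), and we use a discrete form of Kato's (1972) inequality. Trading regret against information slot by slot follows Russo and Van Roy (2016), and the final mixture uses Blackwell (1956). The new step is Lemma 3, whose bound is uniform over all multipliers.

## 2 System Model

In each slot $t=0,1,\dots$, one user takes a path $\pi(t)\in\{0,\dots,N\}$. Fix $\rho\in(0,1)$. For a random process $Z$, write
$$\langle Z\rangle=(1-\rho)\sum_{t\ge0}\rho^t\,\mathbb E[Z(t)].$$

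### 2.1 Dynamic Congestion Model

Nature draws a hidden state $\omega$ from a common prior. The latency $\ell_i(t)>0$ that user $t$ would meet on path $i$ is an arbitrary function of $\omega$ and the earlier choices. We assume
$$\sum_t\rho^t\,\mathbb E[\max \ell_i(t)]<\infty,\tag{1}$$
where the maximum is over paths and sequences of earlier choices. Our applications concern the following classes.

**Definition 1.** Congestion is *user-generated* if $\ell_i(t)=b_i(t)+q_i(t)$ and the following hold. The base latency $b_i(t)\ge\Delta_i>0$ is bounded, does not depend on routing, and is known to the platform in slot $t$. The hidden part satisfies $q_i(t)\ge0$ and $q_i(0)=0$. Each user reports his travel time before the next user arrives. Such an instance is

- *draining* if $q_i(t+1)\le q_i(t)+\Delta_i\mathbf 1\{\pi(t)=i\}$;
- *linear* if, for hidden coefficients $\alpha_i(t)\ge0$ that do not depend on routing,
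$$q_i(t+1)=\alpha_i(t)q_i(t)+\Delta_i\mathbf 1\{\pi(t)=i\};\tag{2}$$
- *linear draining* if it is linear and every $\alpha_i(t)\le1$;
- *stable Markov* if it is linear, the $b_i$ are deterministic, and the $\alpha_i$ are independent finite Markov chains whose transition matrices $P_i$ give $P_i\,\mathrm{diag}(\alpha^{3/2})$ spectral radius below one. Here $\alpha$ ranges over the states. The only additional observation allowed is a noisy signal of the current coefficient on the path taken.

Draining instances include queues with arbitrary hidden service processes, with workload as latency. Recursion (2) is that of Li and Duan (2023), whose risky paths have two-state coefficients. The condition $b_i\ge\Delta_i$ counts a user's own increment in his travel time.

### 2.2 Crowdsourcing Model for Learning

Let $\mathcal F_t$ contain everything the platform has seen before routing user $t$, including its own coin flips. Define
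$$\hat\ell_i(t)=\mathbb E[\ell_i(t)\mid\mathcal F_t],\qquad S_i(t)=\mathbb E\big[(\hat\ell_i(t)-\ell_i(t))_+^{3/2}\mid\mathcal F_t\big].$$
Thus $S_i(t)$ measures how much faster than expected path $i$ may be.

**Definition 2.** A number $\Gamma_i>0$ is a *surprise rate* of path $i$ if every policy satisfies
$$\big\langle\mathbf 1\{\pi=i\}S_i\big\rangle\le\Gamma_i\big\langle\mathbf 1\{\pi=i\}\sqrt{\ell_i}\big\rangle.\tag{3}$$
We write $\Gamma=\sum_i\Gamma_i$ and $D=\sum_i\Delta_i$.

Inequality (3) concerns only the slots in which the path is used. Between visits the platform may know very little about it.

**Lemma 1.** *Draining instances satisfy (1) and have surprise rates $\Gamma_i=\frac32\Delta_i$. Stable Markov instances satisfy (1) and have surprise rates $\Gamma_i=3\kappa_i\sqrt{\bar\alpha_i}\,\Delta_i$. Here $\bar\alpha_i\ge1$ is an upper bound on the states, and*
$$\kappa_i=\max_a\mathbb E\Big[1+\sum_{t\ge1}\big(\alpha_i(t)^{3/2}-1\big)_+\prod_{r=1}^{t-1}\alpha_i(r)^{3/2}\,\Big|\,\alpha_i(0)=a\Big]<\infty.$$

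Neither rate depends on $\rho$. The first also does not depend on how long jams last or how large they grow.

## 3 Problem Formulations for Obedient and Socially Optimal Policies

### 3.1 Obedient Policies

The platform commits to a possibly randomized policy and shows each user only $\pi(t)$. A user knows the prior and the policy, and believes that his position is $t$ with probability $(1-\rho)\rho^t$. This is the correct belief if the day ends after each user with probability $1-\rho$. The policy is *obedient* if
$$G_{ij}(\pi):=\big\langle\mathbf 1\{\pi=i\}(\ell_i-\ell_j)\big\rangle\le0\quad\text{for all }i,j.\tag{4}$$
Following the recommendations is then an exact equilibrium.

By the revelation principle, any equilibrium of any information mechanism induces an obedient policy. Users who know their position impose stronger constraints, which imply (4). The *myopic policy*, which minimizes $\hat\ell_i(t)$, is obedient.

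### 3.2 Socially Optimal Policies and Benchmarks

The cost of a policy is $C(\pi)=\langle\ell_\pi\rangle$. The social optimum $C^*$ is the infimum over all policies. The clairvoyant optimum $C^\circ\le C^*$ may also use $\omega$. As in Li and Duan (2023), the PoA of a mechanism is the supremum of $C/C^*$ over instances, evaluated when users obey.

We also use
$$C_{\min}(\pi)=\big\langle\min\nolimits_i\ell_i\big\rangle,$$
evaluated under the traffic that $\pi$ generates. The difference $C-C_{\min}$ is what a user would save on average if he alone could see all true latencies.

## 4 Limits of Myopic Routing and Information Design for PoA Analysis

An empty start and the absence of amplification do not rescue myopic routing.

**Proposition 1.** *The myopic policy has unbounded PoA over linear draining instances with $N=1$ and $\Delta_0=\Delta_1=1$.*

In the example, both paths jam. One then recovers almost certainly, but myopic users never check it again. The next result shows that without restrictions on the dynamics, no other mechanism is good either.

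**Proposition 2.** *Consider the model of Li and Duan (2023) with $N=1$. In it, $b_i=0$, initial latencies are arbitrary, the high coefficient $\alpha_H$ may be arbitrarily large, and (1) is not imposed. For every $\rho$ and every $c<1/(1-\rho)$, there is an instance in which every obedient policy costs at least $c\,C^*$.*

Here the risky path is usable only under uninterrupted observation. Uninterrupted use leaves the safe path empty, so users prefer to switch to it.

Consequently, for the users of Section 3, no mechanism meets the bound $1/(1-\rho/2)$ on the whole parameter range. The argument given for that bound assumes stationary beliefs and sets aside paths whose mean coefficient exceeds one. Our example has such a path, and the optimum benefits from using it.

Finally, crowdsourcing has a cost even when users follow orders.

**Proposition 3.** *Let $N\ge1$ and $k\ge4$ be integers, and let $L=Nk^2$. There are a draining instance with all $\Delta_i=1$ and a discount factor such that every policy satisfies*
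$$C_{\min}\le5L,\qquad C-C_{\min}\ge\sqrt{NL}/2500.$$
*In particular, $\sqrt C-\sqrt{C_{\min}}=\Omega(\sqrt N)$ at every such scale $L$.*

## 5 Hidden Index Mixture

Give constraint (4) a multiplier $w_{ij}\ge0$. The Lagrangian cost of recommending path $i$ is $(A\ell)_i$, where
$$(Av)_i=v_i+\sum_jw_{ij}(v_i-v_j).$$

**Lemma 2.** *The matrix $R=A^{-1}$ exists and is stochastic. There is a probability row vector $\mu$ such that $p=\mu R$ is strictly positive and*
$$\sum_iR_{ki}\,\Gamma_i/p_i\le\Gamma\quad\text{for every }k.\tag{5}$$

Since $RA\ell=\ell$, a recommendation drawn from row $k$ of $R$ has Lagrangian cost exactly $\ell_k$. The platform can therefore obtain the cost of any path, but it may seldom observe that path while doing so. The number $p_i$ represents how often the multipliers let it observe path $i$, and can be arbitrarily small.

**Definition 3.** Let $\eta=\sqrt{8/\Gamma}$. The *index policy* $\pi^w$ recommends a path that minimizes
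$$J_i(t)=(A\hat\ell(t))_i+\frac{\eta}{p_i}\Big(\Gamma_i\sqrt{\hat\ell_i(t)}-S_i(t)\Big).$$

The term $S_i$ rewards resolving uncertainty, and the term $\Gamma_i\sqrt{\hat\ell_i}$ charges for creating it. Both carry the weight $1/p_i$. By (3), the charges cover the rewards however large this weight is. The index uses only two posterior moments of each latency.

**Lemma 3.** *For every $w\ge0$ and every slot,*
$$\min_iJ_i(t)\le\mathbb E\Big[\Big(\sqrt{\min\nolimits_i\ell_i(t)}+\sqrt{8\Gamma}\Big)^2\,\Big|\,\mathcal F_t\Big].$$

To enforce all constraints together, put
$$B(\pi)=\Big\langle\big(\sqrt{\min\nolimits_i\ell_i}+\sqrt{8\Gamma}\big)^2\Big\rangle,\qquad u(\pi)=\big(C(\pi)-B(\pi),\,(G_{ij}(\pi))_{i\ne j}\big).$$
Call the first coordinate of $u$ coordinate $0$.

**Definition 4 (Hidden Index Mixture, HIM).** Start from $V^0=0$. Given $V^k$, set
$$w^k_{ij}=\frac{(V^k_{ij})_+}{1+(V^k_0)_+},\qquad V^{k+1}=V^k+u(\pi^{w^k}).$$
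The $k$-th mixture secretly draws one of $\pi^{w^0},\dots,\pi^{w^{k-1}}$ uniformly before slot $0$ and follows it forever. HIM is any limit point of these mixtures, in the sense of Appendix G.

**Theorem 1.** *Suppose that (1) holds and that the paths have surprise rates with sum $\Gamma$. Then HIM exists, is exactly obedient, and satisfies*
$$\sqrt C\le\sqrt{C_{\min}}+\sqrt{8\Gamma}.$$
*In particular, on every draining instance,*
$$C-C_{\min}\le2\sqrt{12D\,C_{\min}}+12D.$$

With equal increments, this matches Proposition 3 up to an absolute constant. Obedience therefore does not change the worst-case order of the loss from crowdsourcing. When $C_{\min}\gg D$, users lose a vanishing fraction of their travel time relative to the truly fastest path. By Lemma 1, the same holds for stable Markov instances when $C_{\min}\gg\Gamma$.

For linear draining we can also compare with the optimum.

**Theorem 2.** *Consider linear draining instances, with an arbitrary joint law of the coefficients.*

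1. *HIM satisfies $\sqrt C\le2\sqrt{C^\circ}+9\sqrt D$. If all $\Delta_i$ are equal, its PoA is at most $(2+9\sqrt{N+1})^2$ for every $\rho$.*
2. *There are instances with equal $\Delta_i$ in which every obedient policy costs $\Omega(N)\,C^*$.*
3. *For $c<2$ and any finite function $g$, no choice of policies, obedient or not, guarantees $\sqrt C\le c\sqrt{C^\circ}+g(N,D)$ on all instances.*

Thus the optimal PoA is $\Theta(N)$, and $C\le(4+o(1))C^\circ$ as $C^\circ/D\to\infty$. The instance in part 2 has correlated paths, and one report carries information beyond travel time. The step from Theorem 1 to part 1 is a Cauchy–Schwarz argument of the kind used in online load balancing (Awerbuch et al. 1995). The factor 4 is the known barrier for fractional online load balancing (Borst and Kashaev 2025), and part 3 is its counterpart here.

## 6 Conclusion

When users generate and report the hidden congestion on parallel paths, a platform can track the fastest path at the optimal worst-case order using only obedient recommendations. For draining instances this holds whatever the correlation or time structure of the draining.

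The guarantee needs a common prior, commitment, and users who are unsure of their position. Large hidden initial queues or hidden external shocks can make the surprise rate large, and then the bound is weak. We do not claim a polynomial-time construction of the exact mechanism. General networks, and users who know their position, remain open.

## Appendix

### A Proof of Lemma 1

Fix a path and drop its index. Note that $\hat\ell-\ell=\hat q-q$, where $\hat q=\mathbb E[q\mid\mathcal F_t]$. We use $(x-y)^{3/2}\le x^{3/2}-y^{3/2}$ for $x\ge y\ge0$.

*Draining instances.* Condition (1) follows from $q(t)\le t\Delta$. Let $t_1<t_2<\cdots$ be the visits to the path. Put $U_1=0$ and $U_k=q(t_{k-1})+\Delta$ for $k\ge2$. At visit $k$ the platform knows $U_k$, and $q(t_k)\le U_k$. Hence $S(t_k)$ is at most the conditional expectation of $U_k^{3/2}-q(t_k)^{3/2}$. Since $\rho^{t_k}\le\rho^{t_{k-1}}$,
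$$\sum_k\rho^{t_k}\big(U_k^{3/2}-q(t_k)^{3/2}\big)\le\sum_k\rho^{t_k}\big((q(t_k)+\Delta)^{3/2}-q(t_k)^{3/2}\big)\le\tfrac32\Delta\sum_k\rho^{t_k}\sqrt{\ell(t_k)}.$$
Taking expectations gives (3).

*Stable Markov instances.* The spectral condition makes expected products of consecutive values of $\alpha^{3/2}$ decay geometrically. This gives $\kappa<\infty$ and, with Jensen's inequality, (1).

Put $Y=q^{3/2}$ and $\hat Y=\mathbb E[Y\mid\mathcal F_t]\ge\hat q^{3/2}$. Then $S\le\mathbb E[(\hat Y-Y)_+\mid\mathcal F_t]$. This also equals $\mathbb E[(Y-\hat Y)_+\mid\mathcal F_t]$. It is therefore at most $\mathbb E[|Y-Y'|\mid\mathcal F_t]$ for any $\mathcal F_t$-measurable $Y'$, using the first expression if $Y'\ge\hat Y$ and the second otherwise.

Take $Y'$ to be the value of $Y$ at the previous visit, or $0$ if there was none. With $d(t)=Y(t+1)-Y(t)$, we get
$$\langle\mathbf 1\{\pi=i\}S\rangle\le\langle|d|\rangle\le2\langle d_+\rangle.$$
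The last step holds because $\sum_{t<T}\rho^td(t)\ge0$ for all $T$, by summation by parts.

By (2), $Y(t+1)=\alpha(t)^{3/2}Y(t)+v(t)$, where
$$0\le v(t)\le\tfrac32\Delta\sqrt{\bar\alpha\,\ell(t)}\;\mathbf 1\{\pi(t)=i\}.$$
Thus $d_+\le v+(\alpha^{3/2}-1)_+Y$. Substitute $Y(t)=\sum_{s<t}v(s)\prod_{r=s+1}^{t-1}\alpha(r)^{3/2}$ and apply the Markov property at each $s$. This gives $\langle d_+\rangle\le\kappa\langle v\rangle$, which proves (3). ∎

### B Proof of Proposition 1

Take an integer $M\ge2$ and $b_0=b_1=1$. Both coefficients equal $1$ before slot $T=2M^2$. Set $\alpha_0(T)=0$, and $\alpha_0(t)=1-1/M$ for $t>T$. For $t\ge T$, set $\alpha_1(t)=\chi$, where the hidden variable $\chi$ is $1$ with probability $1/M$ and $0$ otherwise.

Myopic users balance the paths, so $q_0(T)=q_1(T)=M^2$. After slot $T$ we have $q_0<M$, while the posterior mean of $q_1$ is at least $M$. They stay on path $0$, and their cost tends to $M+1$ as $\rho\to1$.

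A planner can act in the same way until slot $T$, visit path $1$ once to learn $\chi$, and then use path $1$ exactly when $\chi=0$. Its limiting cost is at most $2(1-1/M)+(M+1)/M<3$. ∎

### C Proof of Proposition 2

Let both increments be $1$. Path $0$ has coefficient $\alpha\in(0,1)$ and initial latency $0$, so $\ell_0\le1/(1-\alpha)$ always. Path $1$ has initial latency $\varepsilon\in(0,1)$. Its coefficients are independent over time, equal to $\alpha_H=\Lambda/\delta$ with probability $\delta$ and to $0$ otherwise. Choose
$$\varepsilon\Lambda>\frac1{(1-\alpha)(1-\rho)}.$$
A user of path $1$ reports its current coefficient exactly. By independence over time, the latency estimates of Li and Duan coincide here with true conditional expectations.

Call a slot *clean* if all earlier users took path $1$ and reported coefficient $0$. In a clean slot, $\ell_0=0$ and $\ell_1\ge\varepsilon$. Let $\tau$ be the first slot that is not clean and in which path $1$ is recommended, with $\rho^\tau=0$ if there is none.

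If $\tau<\infty$, let $s$ be the last clean slot. The coefficient of slot $s$ was either unobserved or high, and those of slots $s+1,\dots,\tau-1$ were unobserved. Each has conditional mean at least $\Lambda>1$, so $\hat\ell_1(\tau)\ge\varepsilon\Lambda$. Consequently,
$$\frac{G_{10}}{1-\rho}\ge\varepsilon\,\mathbb E\sum_{t<\tau}\rho^t\mathbf 1\{\pi(t)=1\}+\mathbb E[\rho^\tau]\Big(\varepsilon\Lambda-\frac1{(1-\alpha)(1-\rho)}\Big).$$
Obedience forces both terms to vanish. Every user therefore takes path $0$, and $C=\rho/(1-\alpha\rho)$.

A planner can use path $1$ in clean slots and path $0$ afterwards. Slot $t$ fails to be clean with probability at most $t\delta$, so
$$C^*\le\varepsilon+\rho+\frac{\delta\rho}{(1-\rho)(1-\alpha)}.$$
Let $\varepsilon,\delta\to0$, and then $\alpha\to1$. ∎

### D Proof of Proposition 3

Put $b_i=1$ and $d=Nk=\sqrt{NL}$. The instance has two phases.

The first phase has $4(N+1)L$ slots and no draining. Then $q_0$ is cut to at most $L$ and is held constant.

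The second phase has $2d$ blocks of $d$ slots. At the start of each block, independently with probability $1/(8k)$, a uniformly chosen path in $\{1,\dots,N\}$ has its congestion reset to $0$. Otherwise these paths gain $1$ per trip and do not drain. The expected number of resets is $N/4$.

The phases together last $T\le10NL$ slots, after which all congestion is zero forever. Set $\rho=1-1/T$. Always $\min_iq_i\le4L$, so $C_{\min}\le5L$.

It suffices to consider deterministic policies. Let $\mathrm{Reg}$ be the expected undiscounted sum of $\ell_\pi-\min_i\ell_i$ over the two phases. We show that $\mathrm{Reg}\ge NLd/90$.

At least $(N+1)L$ trips in the first phase start at congestion $3L$ or more. If some path ends that phase below $2L$, then $\mathrm{Reg}\ge(N+1)L^2\ge NLd$. So assume that all paths end it at $2L$ or more. In particular, $q_0=L$ throughout the second phase.

Call a block *ready* if, just before its possible reset, more than $N/2$ of the paths $1,\dots,N$ have never been reset and every path has congestion at least $L/2$. Condition on the past of a ready block, and consider the choices the policy makes if the block has no reset.

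- If these choices visit at least $N/4$ never-reset paths, the expected regret of the block is at least $\frac78\cdot NL/4$.
- Otherwise they skip more than $N/4$ paths. With probability at least $1/(32k)$ a skipped path is reset. The policy then sees the same reports and makes the same choices, incurring regret at least $dL/2$.

In both cases the expected regret of the block is at least $NL/64$.

By Markov's inequality, the first condition of readiness fails with probability at most $1/2$. If the second fails, some path stays below $L/2+d\le3L/4$ throughout the block. Each trip in that block then either starts below congestion $L$ or has regret at least $L/4$. There are at most $L$ trips of the first kind per reset. The expected number of such blocks is thus at most
$$\frac1d\Big(\frac{NL}4+\frac{4\,\mathrm{Reg}}L\Big)=\frac d4+\frac{4\,\mathrm{Reg}}{Ld}.$$
It follows that
$$\mathrm{Reg}\ge\frac{NL}{64}\Big(\frac{3d}4-\frac{4\,\mathrm{Reg}}{Ld}\Big)=\frac{3NLd}{256}-\frac{\mathrm{Reg}}{16k},$$
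and hence $\mathrm{Reg}\ge NLd/90$.

Each of the first $T$ slots has weight at least $1/(eT)$. Therefore $C-C_{\min}\ge d/(900e)\ge d/2500$. Together with $C_{\min}\le5L$ and $d\le L$, this gives the last claim. ∎

### E Proof of Lemma 2

At a minimal coordinate of $v$ we have $(Av)_i\le v_i$. Thus $Av\ge0$ implies $v\ge0$, so $A$ is invertible and $R\ge0$. Since $A\mathbf 1=\mathbf 1$, the matrix $R$ is stochastic. From $(AR)_{ii}=1$ we get $(1+\sum_jw_{ij})R_{ii}\ge1$, so $R_{ii}>0$.

Choose $\mu$ to maximize $\sum_i\Gamma_i\log(\mu R)_i$ over probability vectors. The uniform vector gives a finite value, so $p=\mu R$ is strictly positive. The derivative toward the $k$-th unit vector is $\sum_i\Gamma_i(R_{ki}-p_i)/p_i$. It is nonpositive at the maximum, which is (5). ∎

### F Proof of Lemma 3

All expectations in this proof are conditional on $\mathcal F_t$. Write $s_i=\sqrt{\hat\ell_i}$ and $\theta=\min_iJ_i$. We may assume $\theta>0$.

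If $\Phi$ is concave and differentiable at $v_i$, then $\Phi(v_i)-\Phi(v_j)\ge\Phi'(v_i)(v_i-v_j)$. Applying $\Phi$ coordinatewise, we obtain
$$(A\Phi(v))_i\ge\Phi(v_i)-v_i\Phi'(v_i)+\Phi'(v_i)(Av)_i.\tag{6}$$

*Step 1: uncertain paths have high means.* Put $\zeta_i=\eta S_i/(2p_is_i)\ge0$. Apply (6) to the square root and use $J_i\ge\theta$:
$$(As)_i\ge\frac{s_i}2+\frac{(A\hat\ell)_i}{2s_i}\ge\frac{s_i}2+\frac\theta{2s_i}-\frac{\eta\Gamma_i}{2p_i}+\zeta_i\ge\sqrt\theta-\frac{\eta\Gamma_i}{2p_i}+\zeta_i.$$
Multiply by the stochastic matrix $R$ and use (5). This yields
$$s_i\ge\tau+y_i,\qquad\text{where }\tau=\sqrt\theta-\eta\Gamma/2,\quad y=R\zeta\ge0.\tag{7}$$
If $\tau\le0$, then $\sqrt\theta\le\eta\Gamma/2=\sqrt{2\Gamma}$ and we are done. Assume $\tau>0$.

*Step 2: a bound on total uncertainty.* Let
$$\Phi(z)=2\sqrt{\frac z{\tau+z}},\qquad\Phi'(z)=\frac{\tau}{z^{1/2}(\tau+z)^{3/2}}.$$
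This function is concave on $[0,\infty)$, vanishes at $0$, and is bounded by $2$. In particular $\Phi(z)\ge z\Phi'(z)$.

If $y_i>0$, then (6) and $Ay=\zeta$ give $(A\Phi(y))_i\ge\Phi'(y_i)\zeta_i$. If $y_i=0$, then $0\le\zeta_i=-\sum_jw_{ij}y_j$. In that case $\zeta_i=0$ and every $w_{ij}y_j=0$, so $(A\Phi(y))_i=0$.

Weight these relations by $p_i$ and sum. Since $pA=\mu$,
$$\sum_{i:y_i>0}p_i\zeta_i\Phi'(y_i)\le\sum_i\mu_i\Phi(y_i)\le2.$$
Substituting for $\zeta_i$ removes the weights $p_i$:
$$\sum_{i:y_i>0}\frac{\Phi'(y_i)S_i}{s_i}\le\frac4\eta.\tag{8}$$

*Step 3: the true minimum is not much smaller.* Write $x_i=\sqrt{\ell_i}$. If $y_i=0$, then $S_i=0$, so $x_i\ge s_i\ge\tau$ almost surely.

Suppose that $y_i>0$ and $x_i<\tau$. By (7), $s_i-x_i\ge y_i$ and $s_i\ge\tau$. Hence
$$\tau-x_i\le\frac\tau{s_i}(s_i-x_i),\qquad(\hat\ell_i-\ell_i)^{3/2}\ge s_i^{3/2}\,y_i^{1/2}\,(s_i-x_i).$$
Combining these and using $s_i\ge\tau+y_i$ once more,
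$$(\tau-x_i)_+\le\frac{\Phi'(y_i)}{s_i}(\hat\ell_i-\ell_i)_+^{3/2}.$$
This inequality is trivial when $x_i\ge\tau$. Taking expectations and using (8),
$$\tau-\mathbb E\min_ix_i\le\sum_i\mathbb E(\tau-x_i)_+\le4/\eta.$$
Therefore
$$\sqrt\theta\le\mathbb E\min_ix_i+\frac4\eta+\frac{\eta\Gamma}2=\mathbb E\min_ix_i+\sqrt{8\Gamma}.$$
Square and apply Jensen's inequality. ∎

### G Proof of Theorem 1

*Each index policy controls its Lagrangian.* Under $\pi^w$, averaging Lemma 3 over slots gives
$$C+\sum_{i\ne j}w_{ij}G_{ij}+\sum_i\frac\eta{p_i}\Big\langle\mathbf 1\{\pi=i\}\big(\Gamma_i\sqrt{\hat\ell_i}-S_i\big)\Big\rangle\le B.$$
Every term of the last sum is nonnegative, by (3) and $\sqrt{\hat\ell_i}\ge\mathbb E[\sqrt{\ell_i}\mid\mathcal F_t]$. Thus
$$(1,w)\cdot u(\pi^w)\le0\quad\text{for every }w\ge0.\tag{9}$$

*The mixtures approach obedience.* By (1), there is $M<\infty$ with $\|u(\pi)\|\le M$ for all policies. Write $u=u(\pi^{w^k})$. The vector $(1,w^k)$ is a positive multiple of $V^k_++e_0$, where $e_0$ is the unit vector of coordinate $0$. So (9) gives $V^k_+\cdot u\le M$, and
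$$\|V^{k+1}_+\|^2\le\|V^k_++u\|^2\le\|V^k_+\|^2+2M+M^2.$$
The $k$-th mixture has vector $V^k/k$, whose positive part has norm at most $\sqrt{(2M+M^2)/k}$.

*A limit exists.* For a finite sequence of choices $h$, let $\mathcal F_h$ be the $\sigma$-field of the observations about $\omega$ that are available after $h$. Describe a policy by
$$x_h(\omega)=\Pr(\text{the choices begin with }h\mid\omega).$$
These functions satisfy $x_\emptyset=1$, $x_{hi}\ge0$ and $\sum_ix_{hi}=x_h$, and each $x_{hi}$ is $\mathcal F_h$-measurable. Conversely, any such family defines a policy, which chooses $i$ after $h$ with probability $x_{hi}/x_h$.

These conditions are closed in the product of the weak-* topologies of $L^\infty$. The set of policies is therefore compact, by the Banach–Alaoglu and Tychonoff theorems. The contribution of each slot to $u$ is linear and continuous in $x$, and (1) makes the sum over slots converge uniformly. Hence $u$ is continuous.

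The mixtures thus have a limit point, and it satisfies $u\le0$. This policy is obedient and has $C\le B$. Minkowski's inequality gives $\sqrt B\le\sqrt{C_{\min}}+\sqrt{8\Gamma}$. For draining instances, Lemma 1 gives $8\Gamma=12D$. ∎

### H Proof of Theorem 2

**Part 1.** For bounded real processes $y=(y_i)$ and $z=(z_i)$, define $W_i^z(0)=0$ and $W_i^z(t+1)=\alpha_i(t)W_i^z(t)+z_i(t)$. Put
$$[y,z]=\sum_i\Delta_i\big\langle y_i(z_i+W_i^z)\big\rangle.$$
For $\alpha\in[0,1]$ and real numbers $y,W$,
$$y(y+W)-\tfrac12\big((\alpha W+y)^2-W^2\big)=\tfrac12\big(y+(1-\alpha)W\big)^2+\alpha(1-\alpha)W^2\ge0.$$
Summation by parts gives $[y,y]\ge0$. Cauchy–Schwarz for the symmetrized form then gives, for nonnegative $y$ and $z$,
$$[y,z]\le[y,z]+[z,y]\le2\sqrt{[y,y]\,[z,z]}.$$

Identify a routing with its indicator processes. Its cost is $F(y)+[y,y]$, where $F(y)=\sum_i\langle y_i(b_i-\Delta_i)\rangle\ge0$. Let $\pi$ be HIM and let $\sigma$ be a clairvoyant optimal routing. Put $Q=[\sigma,\sigma]$, so that $Q\le C^\circ\le C$. Bounding the minimum latency by the latency of the path chosen by $\sigma$,
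$$C_{\min}\le F(\sigma)+D+[\sigma,\pi]\le C^\circ-Q+2\sqrt{QC}+D\le2\sqrt{C^\circ C}+D.$$
The last step uses that $2\sqrt{QC}-Q$ increases on $[0,C]$. Theorem 1 now yields
$$\sqrt C\le\big(2\sqrt{C^\circ C}\big)^{1/2}+(1+\sqrt{12})\sqrt D\le\tfrac12\sqrt C+\sqrt{C^\circ}+\tfrac92\sqrt D.$$
This is the first claim. With equal increments, $D\le(N+1)C^\circ$ and $C^\circ\le C^*$, which gives the second.

**Part 2.** Let all increments be $1$ and let $m\ge2$. Take $2m$ risky paths with base latency $1$. Divide time into blocks of $m$ slots. In each block, an independent uniformly chosen risky path $I$ has coefficient $0$, and the other risky paths have coefficient $1$.

Add two paths with coefficient $0$. The *safe* path has base latency $m$. The *lookout* has base latency $m+2$, and its user also reports $I$. Duplicate the lookout if needed to obtain the desired parity of $N$.

A planner can send the first user of each block to the lookout and the rest to $I$. Hence $C^*\le4$ for $\rho$ near $1$. The lookout is always slower than the safe path, so an obedient policy never uses it.

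Consider a deterministic policy that avoids the lookout. Given the past of a block, consider the $m$ choices it would make if no risky path drained during the block. Let $r$ of these be risky. With probability at least $1/2$, path $I$ is not among them and the policy makes exactly these choices.

Let $Z$ and $Q$ be the sums of $q_i$ and $q_i^2$ over risky paths at the start of the block. Let $Z'$ and $Q'$ be their values at the start of the next block, and let $c$ be the total latency of the block. Conditionally on the past,
$$\mathbb Ec\ge\frac{m(m-r)}2,\qquad\mathbb EZ'\ge Z-\frac Z{2m}+\frac r2,\qquad\mathbb EQ'\le Q-\frac Q{2m}+2\,\mathbb Ec.$$
For the last inequality, a trip on a risky path $i\ne I$ raises $q_i^2$ by $2q_i+1\le2\ell_i$. Path $I$ loses its old congestion and retains at most the increment of the last trip.

Let $\bar r,\bar Z,\bar c$ be the expected averages over the first $K\ge2m$ blocks, and let $Z_K$ be the final value of $Z$. If $\bar r\le m/2$, then $\bar c\ge m^2/4$. Otherwise, summing the other two inequalities and using $Q\ge Z^2/(2m)$ gives
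$$\mathbb EZ_K+\frac{K\bar Z}{2m}\ge\frac{Km}4,\qquad2K\bar c\ge\frac{(\mathbb EZ_K)^2}{2m}+K\Big(\frac{\bar Z}{2m}\Big)^2.$$
Either $\mathbb EZ_K\ge Km/8$ or $\bar Z/(2m)\ge m/8$. In both cases $\bar c\ge m^2/128$.

So for every $T$, the first $T$ users have expected total latency at least $\frac m{128}(T-2m^2)$. Summation by parts gives
$$C\ge\frac m{128}\big(1-2m^2(1-\rho)\big).$$
The bound extends to randomized policies by conditioning on their coins. For $\rho$ near $1$, it shows that $C/C^*=\Omega(m)=\Omega(N)$.

**Part 3.** Take $n$ paths with increments $1$, and give them secret uniformly random labels $1,\dots,n$. Run rounds $j=n,n-1,\dots,1$ without draining. Round $j$ has $m_j=\lceil M/\sqrt j\rceil$ users.

In round $j$, the paths with labels at most $j$ are open and have base latency $1$. The others have a base latency exceeding the total cost of any routing on open paths, so we may assume they are never used. After the rounds, all congestion is cleared and all later users pay at most $2$.

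A user in round $j$ lands on the path with label $k\le j$ with probability $1/j$, whatever the policy. That path's final load $X_k$ therefore satisfies
$$\mathbb EX_k=\sum_{j\ge k}\frac{m_j}j\ge2M\big(k^{-1/2}-n^{-1/2}\big).$$
The expected total latency of the rounds is at least $\frac12\sum_k(\mathbb EX_k)^2\ge2M^2(H_n-3)$, where $H_n$ is the harmonic number. A clairvoyant planner sends round $k$ to label $k$ and pays $(1+o(1))M^2H_n/2$.

Fix $n$, set $1-\rho=M^{-3/2}$, and let $M\to\infty$. Discounting within the rounds and the cost of later users become negligible, and $C^\circ\to\infty$. Hence $\liminf C/C^\circ\ge4(1-3/H_n)$, which exceeds $c^2$ for large $n$. ∎
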